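# STRONG DUALITY WITHOUT STABILITY: EXACT DUALS OF LINEAR SIZE FOR SPARSELY COUPLED CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Summary.** Geoffrion's strong duality theorem provides a stable convex program having $m$ constraints with a dual solution made of $m$ numbers. Stability is known to be dispensable if the multiplier vector is replaced by a list of vectors, but the list may contain on the order of $m^2$ numbers.

We consider convex programs that separate into blocks, each of which enters at most $s$ of the constraints. Assuming only a finite optimal value, we obtain all four conclusions of the theorem with a dual variable consisting of at most $sm-s(s+1)/2+1$ real numbers and $O(sm)$ indices. The Lagrangean still separates into convex problems for the individual blocks. If the optimum is attained, $m$ further numbers let every block compute its own part of an optimal solution, with no side conditions. When there are sufficiently many blocks, both counts are exactly minimal among blockwise schemes with semialgebraic rules.

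## 1. Introduction.

**1.1. Objective.** The strong duality theorem of Geoffrion [12, Theorem 3] has two limitations. It requires stability. It also identifies the primal solutions only as those minimizers of the Lagrangean that satisfy feasibility and complementary slackness, and these conditions tie together the blocks that dualization was meant to separate. Our objective is to remove both limitations while keeping the Lagrangean separable, and to determine how large the dual variable must become.

**1.2. The primal program and its usual dual.** The primal program is

$$\text{(P)}\qquad \underset{x\in X}{\text{Minimize}}\quad f(x)=\sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad g(x)=\sum_{i=1}^N g^i(x_i)-b\le 0,$$

where $X=X_1\times\cdots\times X_N$ and $b\in R^m$. Each $X_i\subseteq R^{n_i}$ is nonempty and convex, and $f_i$ and the components of $g^i$ are real-valued convex functions on it. No closedness, boundedness or continuity is assumed.

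The component $g^i_j$ vanishes identically unless $j$ belongs to a given set $S_i$. We call $(X_i,f_i,g^i,S_i)$ the $i$th *block*. Throughout,

$$|S_i|\le s\quad\text{for all } i,\qquad 1\le s\le m.$$

We also suppose that the $S_i$ cover $\{1,\dots,m\}$, since a constraint outside all of them does not involve $x$. Every program treated in [12] has this form, with $N=1$ and $s=m$.

The perturbation function is $v(y)=\inf\{f(x):x\in X,\ g(x)\le y\}$. It is convex, as is the set $Y=\{y:v(y)<\infty\}$ [12, Lemma 1]. The program is *stable* if $v(0)$ is finite and $v(y)\ge v(0)-M\|y\|$ for some $M$ and all $y$. For a stable program, Geoffrion shows that

$$\text{(D)}\qquad \underset{u\ge0}{\text{Maximize}}\quad \inf_{x\in X}\ f(x)+u\cdot g(x)$$

attains the value $v(0)$. Its solutions are the negatives of the subgradients of $v$ at $0$, and each of them characterizes the primal solutions in the manner recalled above.

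**1.3. Preview and summary of results.** Put

$$d(m,s)=sm-\frac{s(s+1)}2+1 .$$

Thus $d(m,1)=m$, $d(m,2)=2m-2$, and $d(m+1,s+1)=d(m,s)+m$.

Section 2 states three theorems. Theorem 1 is a *strong duality theorem* for every (P) with $v(0)$ finite. Its dual variable is a sparse basis of $R^m$ whose members carry ranks and values. This variable ranges over a set of dimension $d(m,s)$, however many blocks there are. Theorem 2 is a *recovery theorem*: if (P) has an optimal solution, a variable of dimension $d(m,s)+m$ determines one block by block. Theorem 3 is a *minimality theorem*: no scheme with semialgebraic rules can lower the first dimension when $N\ge2d(m,s)$, or the second when $N\ge d(m,s)+m$. Sections 3 and 4 contain the proofs.

Section 5 gives programs with $s=12$ for which every exact lexicographic multiplier has at least a constant times $m^2$ nonzero entries. The saving in Theorem 1 therefore cannot be obtained by choosing a sparse list of multipliers. That section also gives certificates of linear size for linearly coupled blocks of bounded dimension, including infeasible programs.

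Section 6 discusses earlier work. Duality without stability is known, and our contribution concerns its size and the recovery of primal solutions. We do not give an algorithm for solving the new dual.

**1.4. Notation.** The unit vectors are $e_j$. We write ri and aff for relative interior and affine hull. Theorems on convex sets are cited from [21], and facts on semialgebraic sets from [1, Chap. 2].

## 2. Fundamental results.

**2.1. Definitions.**

DEFINITION 1. A *price* is a polynomial with coefficients in $R^m$,

$$u(t)=a_1t^k+\cdots+a_kt+a_{k+1}. \tag{1}$$

For $y\in R^m$ put

$$[u,y]=\lim_{t\to\infty}u(t)\cdot y\in[-\infty,\infty].$$

The price is *nonnegative* if $[u,e_j]\ge0$ for all $j$, that is, if $u(t)\ge0$ for large $t$. Its Lagrangean and dual value are

$$L(x,u)=f(x)+[u,g(x)],\qquad q(u)=\inf_{x\in X}L(x,u).$$

When $v(0)$ is finite, $u$ is *exact* if it is nonnegative and $q(u)=v(0)$.

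A price is a way of writing the lexicographic multiplier $(a_1,\dots,a_{k+1})$. The bracket is additive in $y$ whenever the terms to be added do not include both $+\infty$ and $-\infty$. If $u$ is nonnegative, the bracket is nondecreasing in $y$, and weak duality $q(u)\le v(0)$ follows. Lemma 1 below shows how $q(u)$ is evaluated by convex minimizations within the separate blocks.

DEFINITION 2. A *ranked basis* consists of a basis $z_1,\dots,z_m$ of $R^m$, an integer $k\ge0$, ranks $r_j\in\{1,\dots,k+1\}$ and real values $c_j$. Each rank $\ell\le k$ must be held by some $j$ with $c_j\ne0$. The *price of the ranked basis* is the solution $u(t)$ of

$$z_j\cdot u(t)=c_j\,t^{\,k+1-r_j},\qquad j=1,\dots,m. \tag{2}$$

The set $U(m,s)$ consists of the ranked bases such that

(i) $z_j$ has at most $\min(r_j,s)$ nonzero entries, the first of which is $1$;

(ii) for each $\ell\le k$, the first nonzero $c_j$ of rank $\ell$ is $\pm1$.

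When $k=0$, the $z_j$ in a member of $U(m,s)$ are unit vectors and its price is an ordinary multiplier vector. Our dual program is

$$(\mathrm D_s)\qquad \text{Maximize } q(u)\text{ over the members of } U(m,s)\text{ whose price } u \text{ is nonnegative.}$$

**2.2. Duality.**

THEOREM 1 (Strong duality). *The set $U(m,s)$ is semialgebraic of dimension $d(m,s)$. If $v(0)$ is finite, then*

(a) $(\mathrm D_s)$ *has an optimal solution;*

(b) *its optimal value is $v(0)$;*

(c) *a member of $U(m,s)$ is optimal if and only if its price satisfies*

$$v(y)\ge v(0)-[u,y]\quad\text{for all } y\in R^m; \tag{3}$$

(d) *for each optimal price $u$, a point $x\in X$ solves* (P) *if and only if it minimizes $L(\cdot,u)$ and satisfies $g(x)\le0$ and $[u,g(x)]=0$;*

(e) *there is an optimal solution with $k=0$ if and only if* (P) *is stable.*

The degree $k$ may have to be of order $m$, and the coefficients in (1) may have to be dense (§5.2). The theorem says that they can nevertheless be generated by the single sparse system (2).

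**2.3. Recovery.** To dispense with the side conditions in (d), we price the objective along with the constraints. Number the coordinates of $R^{m+1}$ from $0$ to $m$, and associate with block $i$ the convex set

$$B_i=\{(x_i,w)\in X_i\times R^{m+1}:\ w_0\ge f_i(x_i),\ \ w_j\ge g^i_j(x_i)\ (j\in S_i),\ \ w_j=0\text{ otherwise}\}.$$

For a nonempty convex set $F$, let

$$\psi_F(\zeta)=\|\zeta\|^2+\frac1{\operatorname{dist}(\zeta,\ \operatorname{aff}F\setminus F)}\qquad(\zeta\in\operatorname{ri}F),$$

and let $\psi_F=+\infty$ elsewhere. The second term is $0$ when $F$ is affine. Otherwise the distance is positive and concave on $\operatorname{ri}F$ and tends to $0$ at the relative boundary. Thus $\psi_F$ is lower semicontinuous, strictly convex on its domain, and at least $\|\zeta\|^2$. Its sum with any linear function has a unique minimizer.

DEFINITION 3. Let $p$ be a price of the form (1) with coefficients in $R^{m+1}$. Let $F_i(p)$ be what remains of $B_i$ after minimizing $a_1\cdot w,\dots,a_k\cdot w$ in succession. Equivalently,

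$$F_i(p)=\{(x_i,w)\in B_i:\ [p,w'-w]>-\infty\text{ for all }(x_i',w')\in B_i\}. \tag{4}$$

If this set is nonempty, the *response* of block $i$ is the $x_i$-part of the minimizer of $a_{k+1}\cdot w+\psi_{F_i(p)}(x_i,w)$.

The response depends only on $p$ and the block's own data.

THEOREM 2 (Recovery). *Suppose that* (P) *has an optimal solution. Then some member of $U(m+1,s+1)$, a set of dimension $d(m,s)+m$, has a price $p$ to which the responses exist and form an optimal solution of* (P)*. Moreover $p_0(t)\to\infty$, and the polynomial part of $(p_1,\dots,p_m)/p_0$ is an exact price.*

**2.4. Minimality.** We compare these constructions with arbitrary blockwise schemes, which need not involve prices at all. Some regularity is necessary, because one real number can encode any finite list of them.

A family of blocks with parameter $\theta$ is *semialgebraic* if $n_i$ and $S_i$ are fixed and the tuples $(\theta,x_i,f_i(x_i),g^i(x_i))$ with $x_i\in X_i$ form a semialgebraic set. A rule applied to a block is *semialgebraic* if, on every such family, its graph is semialgebraic in $\theta$ and its other arguments.

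DEFINITION 4. Fix $m,s,N$. A scheme has a semialgebraic set of *messages*, whose dimension is the *dimension of the scheme*, and semialgebraic rules of one of two kinds.

- In a *certification scheme*, block $i$ accepts or rejects on the basis of its own data, a proposed $\bar x_i$, and the message. One further test uses $b$, $g(\bar x)$ and the message. A feasible $\bar x$ must be optimal if and only if some message passes all the tests.
- In a *recovery scheme*, block $i$ applies a possibly partial rule to its own data and the message to obtain a point of $X_i$. Whenever (P) has an optimal solution, some message must produce one.

Call (P) *planar* if all $f_i$ and $g^i$ are linear and each $X_i$ is a compact subset of $R$ or $R^2$ defined by convex quadratic inequalities.

THEOREM 3 (Minimality).

(a) *If $N\ge2d(m,s)$, the least dimension of a certification scheme is $d(m,s)$.*

(b) *If $N\ge d(m,s)+m$, the least dimension of a recovery scheme is $d(m,s)+m$.*

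*The lower bounds hold even for schemes required to work only on planar programs. In* (b) *these programs may also be required to satisfy Slater's condition.*

In particular, the dimension in Theorem 2 cannot be lowered even for stable programs.

## 3. Proof of the strong duality and recovery theorems.

The proofs rest on six lemmas. The first three are known in substance (§6.1), and are proved here in the generality we need.

LEMMA 1. *Let* (P) *be feasible and let $u$ in* (1) *be nonnegative. Put $X_i^0=X_i$, and for $\ell\le k$ let $X_i^\ell$ be the set of minimizers of $a_\ell\cdot g^i$ over $X_i^{\ell-1}$. For $\ell\le k+1$, the set $X_i^{\ell-1}$ is convex and $a_\ell\cdot g^i$ is convex on it. If for each $\ell\le k$ the $N$ minima are attained and add up to $a_\ell\cdot b$, then*

$$q(u)=\sum_i\ \inf_{X_i^k}\,(f_i+a_{k+1}\cdot g^i)-a_{k+1}\cdot b .$$

*Otherwise $q(u)=-\infty$.*

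*Proof.* Suppose inductively that $X_i^{\ell-1}$ is convex, and that $g^i_j$ is affine on it whenever one of $a_{1j},\dots,a_{\ell-1,j}$ is nonzero. For the remaining $j$, nonnegativity of $u$ gives $a_{\ell j}\ge0$. Each term $a_{\ell j}g^i_j$ is therefore convex on $X_i^{\ell-1}$. The sum of these terms is constant on the convex set $X_i^\ell$, so each is affine there. This continues the induction.

If the stated condition holds, then $L(x,u)$ equals $f(x)+a_{k+1}\cdot g(x)$ on $\prod_iX_i^k$ and $+\infty$ elsewhere. The formula follows.

Conversely, let $q(u)>-\infty$. For every $x$, the first nonzero number among $a_1\cdot g(x),\dots,a_k\cdot g(x)$, if there is one, is positive. For feasible $x$ all these numbers vanish, since $[u,g(x)]\le0$. The successive minima of $a_\ell\cdot g$ are thus attained and equal to zero, which is the stated condition. ∎

LEMMA 2. *Let $v(0)$ be finite. A price is exact if and only if it satisfies* (3).

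*Proof.* If $u$ is exact and $g(x)\le y$, then $f(x)\ge v(0)-[u,g(x)]\ge v(0)-[u,y]$. Taking the infimum over such $x$ gives (3).

Conversely, (3) at $y=e_j$ gives $[u,e_j]\ge0$, because $v(e_j)\le v(0)$. At $y=g(x)$ it gives $L(x,u)\ge v(0)$, because $v(g(x))\le f(x)$. Weak duality now shows that $q(u)=v(0)$. ∎

LEMMA 3. *If $v(0)$ is finite, there is an exact price. If* (P) *is infeasible, there is a nonnegative price $u$ such that $[u,g(x)]$ is positive for all $x\in X$ and finite for some $x\in X$.*

*Proof.* Start with $W_0=R^m$. Suppose that $Y\cap W_{\ell-1}$ is nonempty and does not have $0$ as an interior point relative to $W_{\ell-1}$. Choose a nonzero $a_\ell\in W_{\ell-1}$ with $a_\ell\cdot y\ge0$ on this convex set, and put $W_\ell=\{y\in W_{\ell-1}:a_\ell\cdot y=0\}$. The process stops at some $W_k$ with $k\le m$. For $y\in Y\setminus W_k$, the first nonzero $a_\ell\cdot y$ is positive.

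If $v(0)$ is finite, then $0$ is interior to $Y\cap W_k$ relative to $W_k$. The restriction of $v$ to $W_k$ is then proper and has a subgradient $-a_{k+1}$ at $0$ [21, Theorems 7.2 and 23.4]. The price (1) satisfies (3) on $W_k$ by this choice. It does so on $Y\setminus W_k$ because $[u,y]=+\infty$ there, and outside $Y$ because $v=+\infty$ there. Lemma 2 applies.

If (P) is infeasible, then $0\notin Y$, so $Y\cap W_k$ is empty and $k\ge1$. Take $u=a_1t^{k-1}+\cdots+a_k$. Then $[u,\cdot]$ is positive on $Y$ and finite at any $y^0\in Y\cap W_{k-1}$. Since $y^0+\lambda e_j\in Y$ for every $\lambda>0$, the price is nonnegative. Any $x$ with $g(x)\le y^0$ has $[u,g(x)]$ finite. ∎

The next two lemmas are the main step. The first replaces a price by a ranked basis without changing its bracket on a given union of subspaces. The second shows that this much agreement preserves the whole Lagrangean.

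LEMMA 4. *Let $A$ be a finite union of subspaces that together span $R^m$, and let $u$ be any price. There is a ranked basis with all $z_j\in A$ whose price $u'$ satisfies*

$$[u',y]=[u,y]\quad\text{for all } y\in A.$$

*If the subspaces are coordinate subspaces of dimension at most $s$, the ranked basis can be taken in $U(m,s)$.*

*Proof.* Let $\nu_1>\cdots>\nu_k$ be the positive integers that occur as the degree of $u(t)\cdot y$ for some $y\in A$. Let $a_\ell$ be the coefficient of $t^{\nu_\ell}$ in $u$, and let $a_{k+1}=u(0)$.

Consider $y\in A$. If $\ell\le k$ is the first index with $a_\ell\cdot y\ne0$, the degree of $u(t)\cdot y$ can only be $\nu_\ell$. Hence $[u,y]$ is infinite, with the sign of $a_\ell\cdot y$. If there is no such index, then $u(t)\cdot y$ is constant and $[u,y]=a_{k+1}\cdot y$.

For $1\le\ell\le k+1$ define

$$A_\ell=\{y\in A:\ a_1\cdot y=\cdots=a_{\ell-1}\cdot y=0\},\qquad E_\ell=\operatorname{span}A_\ell .$$

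Choose a basis of $E_{k+1}$ from $A_{k+1}$. Extend it to a basis of $E_k$ by vectors of $A_k$, and continue until $E_1=R^m$ is reached. Give rank $\ell$ to the vectors chosen at $E_\ell$, and put $c_j=a_{r_j}\cdot z_j$.

Write the solution of (2) as $u'=\sum_\ell a'_\ell t^{k+1-\ell}$. Then $a'_\ell\cdot z_j$ is $c_j$ when $r_j=\ell$ and $0$ otherwise. We claim that

$$a'_\ell\cdot y=a_\ell\cdot y\quad\text{for all } y\in E_\ell. \tag{5}$$

Indeed, $E_\ell$ is spanned by the $z_j$ with $r_j\ge\ell$. On such a vector both sides equal $c_j$ if $r_j=\ell$, and both vanish if $r_j>\ell$.

For $\ell\le k$, a vector $y\in A$ giving degree $\nu_\ell$ lies in $A_\ell$ and has $a_\ell\cdot y\ne0$. By (5), some $c_j$ of rank $\ell$ is nonzero, so we have a ranked basis.

Now let $y\in A$, and let $\ell$ be the largest index with $y\in A_\ell$. Then $y\in E_r$ for all $r\le\ell$, so (5) gives $a'_r\cdot y=a_r\cdot y$ for these $r$. These numbers determine both brackets, which are therefore equal.

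In the coordinate case, $A_\ell$ is a union of solution spaces of $\ell-1$ homogeneous equations in at most $s$ coordinates. By Gaussian elimination, each such space is spanned by vectors with at most $\min(\ell,s)$ nonzero entries. Choose the $z_j$ among these vectors. Multiplying a pair $(z_j,c_j)$ by a nonzero number does not change $u'$. Multiplying all $c_j$ of one rank $\ell\le k$ by a positive number does not change $[u',\cdot]$. These operations secure (i) and (ii) of Definition 2. ∎

Let $V_i$ be the span of the differences $g^i(x_i)-g^i(x_i')$. Its vectors vanish outside $S_i$.

LEMMA 5. *Suppose that $[u,g(x)]>-\infty$ on $X$ and that $[u,g(\bar x)]$ is finite for some $\bar x\in X$. If $[u',\cdot]$ agrees with $[u,\cdot]$ at $g(\bar x)$ and on every $V_i$, then $[u',g(x)]=[u,g(x)]$ for all $x\in X$.*

*Proof.* Put $\Delta_i=g^i(x_i)-g^i(\bar x_i)$. Since $X$ is a product, $g(\bar x)+\Delta_i$ is a value of $g$. Hence $[u,\Delta_i]>-\infty$, and the same holds for $u'$. The bracket of either price is therefore additive over $g(x)=g(\bar x)+\sum_i\Delta_i$, and the corresponding terms agree. ∎

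LEMMA 6. *$U(m,s)$ is semialgebraic of dimension $d(m,s)$.*

*Proof.* Fix $k\le m$, the ranks, the supports of the $z_j$, and the positions and signs of the values normalized in (ii). There are finitely many such patterns, and each defines a semialgebraic set. If $z_j$ has $\sigma_j$ nonzero entries, there are at most

$$\sum_j(\sigma_j-1)+(m-k)=\sum_j\sigma_j-k$$

free parameters. Every rank $\ell\le k$ occurs, so this number is at most

$$D_k=\sum_{\ell=1}^k\big(\min(\ell,s)-1\big)+(m-k)\min(k+1,s).$$

The difference $D_{k+1}-D_k$ equals $m-k-2\ge0$ for $k\le s-2$, and equals $-1$ for $k\ge s-1$. The maximum is therefore

$$D_{s-1}=\tfrac12(s-1)(s-2)+(m-s+1)s=d(m,s).$$

It is achieved by the triangular pattern in which $k=s-1$, $r_j=\min(j,s)$, and $z_j$ has support $\{1,\dots,r_j-1\}\cup\{j\}$. ∎

*Proof of Theorem 1.* Take an exact price $u$ from Lemma 3 and a feasible point $\bar x$. Then

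$$v(0)-f(\bar x)\le[u,g(\bar x)]\le0 .$$

The nonpositive terms $[u,g_j(\bar x)e_j]$ add up to this finite bracket, so each is finite.

Apply Lemma 4 to the coordinate subspaces determined by the sets $S_i$. The resulting price $u'$ has the same bracket as $u$ on every $V_i$ and on every coordinate axis. It is thus nonnegative, and by additivity $[u',g(\bar x)]=[u,g(\bar x)]$. Lemma 5 gives $L(\cdot,u')=L(\cdot,u)$, so $u'$ is exact. Together with weak duality this proves (a) and (b). Lemma 2 then gives (c).

Let $u$ now be any optimal price. If $x$ solves (P), then $v(0)\le L(x,u)\le f(x)=v(0)$, so the conditions in (d) hold. Conversely, those conditions give $f(x)=q(u)=v(0)$ at a feasible point.

For (e), a constant price satisfying (3) implies stability, and the converse is [12, Theorem 3]. Lemma 6 supplies the dimension. ∎

*Proof of Theorem 2.* Let $K_i$ be the projection of $B_i$ onto the $w$-coordinates, and put $K^0=\sum_iK_i$. The point $w^*=(v(0),b)$ belongs to $K^0$: take an optimal solution and assign the slack in each constraint to a block that enters it.

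As long as $w^*\notin\operatorname{ri}K^{\ell-1}$, choose $a_\ell$ that is nonconstant on $K^{\ell-1}$ and is minimized there at $w^*$ [21, Theorem 11.6]. Let $K^\ell$ be its set of minimizers. The dimension decreases at each step, so we reach $w^*\in\operatorname{ri}K^k$.

The minimizers of a linear function over a sum of sets form the sum of its sets of minimizers. Hence the sets $F_i$ obtained from $B_i$ by successively minimizing $a_1\cdot w,\dots,a_k\cdot w$ are nonempty, and their projections add up to $K^k$. By [21, Theorem 6.6], the projections of the sets $\operatorname{ri}F_i$ add up to $\operatorname{ri}K^k$. The program

$$\text{Minimize}\quad\sum_i\psi_{F_i}(x_i,w^i)\quad\text{subject to}\quad\sum_iw^i=w^*$$

therefore has a feasible point in the relative interior of the domain of its objective. It has a solution $(\bar x_i,\bar w^i)_i$ by coercivity and lower semicontinuity, and a multiplier vector $a_{k+1}$ by [21, Theorem 28.2]. Thus $\bar x_i$ is the response of block $i$ to $\tilde p=\sum_\ell a_\ell t^{k+1-\ell}$. From $\sum_i\bar w^i=(v(0),b)$ we obtain $f(\bar x)\le v(0)$ and $g(\bar x)\le0$, so $\bar x$ solves (P).

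Apply Lemma 4 in $R^{m+1}$ to $\tilde p$ and the coordinate subspaces determined by the sets $\{0\}\cup S_i$. This gives a member of $U(m+1,s+1)$ with price $p$. By (4), $F_i(p)=F_i(\tilde p)$. For two points of this set, the bracket of $w'-w$ with either price is finite and equals the inner product of $w'-w$ with that price's constant term. The two functions minimized in Definition 3 therefore differ by a constant, and the responses are unchanged.

It remains to prove the last assertion. By (4), $[p,e_j]=[\tilde p,e_j]>-\infty$ for $j=0,\dots,m$. If $[\tilde p,e_0]$ were finite, then $w^*+e_0$ would lie in $K^k$. Since $w^*\in\operatorname{ri}K^k$, so would $w^*-\varepsilon e_0$ for some $\varepsilon>0$, contradicting the definition of $v(0)$. Hence $p_0(t)\to\infty$.

Let $u$ be the polynomial part of $(p_1,\dots,p_m)/p_0$. It differs from this quotient by a function tending to $0$, and is therefore nonnegative. For $x\in X$, the vector $(f(x)-v(0),g(x))$ is the sum of the vectors $(f_i(x_i),g^i(x_i))-\bar w^i$. By (4), its inner product with $p(t)$ is bounded below as $t\to\infty$. Dividing by $p_0(t)$ gives $L(x,u)\ge v(0)$, so $u$ is exact. ∎

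## 4. Proof of the minimality theorem.

**4.1. The upper bounds.** For certification, take $U(m,s)$ as the message set. Block $i$ tests whether

$$f_i(x_i)-f_i(\bar x_i)+[u,\ g^i(x_i)-g^i(\bar x_i)]\ge0\quad\text{for all } x_i\in X_i .$$

The further test is that $[u,e_j]\ge0$ for all $j$, with equality when $g_j(\bar x)<0$.

If all tests pass, then $[u,g(\bar x)]=0$, and adding the block inequalities gives $q(u)\ge f(\bar x)$. Thus $\bar x$ is optimal. If $\bar x$ is optimal, Theorem 1(d) shows that every optimal price passes the tests.

For recovery, use Theorem 2. The tests above and Definition 3 are first-order conditions on the block data and the message. The rules are therefore semialgebraic by the Tarski–Seidenberg theorem.

**4.2. A triangular family.** Each lower bound uses a semialgebraic family of programs indexed by an open cube $\Theta$, no two of which can be served by the same message. The pairs consisting of a parameter and a message that serves it then form a semialgebraic set. This set projects onto $\Theta$ and projects injectively into the message set. The dimension of the scheme is consequently at least $\dim\Theta$. Surplus blocks may be taken to be single points with zero functions.

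Given $1\le\sigma\le M$, introduce parameters $\theta_{\ell j}\in(-1,0)$ for

$$1\le\ell<\sigma,\quad \ell<j\le M,\qquad\text{and for}\qquad \ell=\sigma,\quad \sigma\le j\le M .$$

We call $\ell$ the *level*. The number of parameters is

$$\sum_{\ell<\sigma}(M-\ell)+M-\sigma+1=d(M,\sigma).$$

Define vectors of $R^M$, whose coordinates are numbered from $1$, by

$$h^1_j=e_j,\qquad h^{\ell+1}_j=h^\ell_j+\theta_{\ell j}h^\ell_\ell\qquad(\ell<\sigma,\ j>\ell).$$

The vector $h^\ell_j$ has $j$th entry $1$ and support in $\{1,\dots,\ell-1\}\cup\{j\}$. It depends only on parameters of levels below $\ell$. The vectors $h^\ell_j$, $j\ge\ell$, are thus a basis of a subspace $H_\ell$, and $H_{\ell+1}\subset H_\ell$.

For $\ell<\sigma$, define a linear function $\phi_\ell$ on $H_\ell$ by

$$\phi_\ell(h^\ell_\ell)=1,\qquad \phi_\ell(h^\ell_j)=-\theta_{\ell j}\quad(j>\ell).$$

It vanishes on $H_{\ell+1}$. All coefficients of $\phi_1$ are positive.

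**4.3. The lower bound for certification.** Take $M=m$, $\sigma=s$ and $b=0$. To each parameter assign *two identical* blocks:

- for $\ell<s$, the set $\{(\xi,\eta):\theta_{\ell j}\xi+\xi^2\le\eta\le1\}$, with cost $0$ and constraint vector $\xi h^\ell_j+\eta h^\ell_\ell$;
- for $\ell=s$, the interval $-1\le\xi\le1$, with cost $\theta_{sj}\xi$ and constraint vector $\xi h^s_j$.

The program is planar, and each block enters at most $s$ constraints.

We first check that $\bar x=0$ is optimal. For $s=1$, the two variables belonging to $j$ have a nonpositive sum and a negative cost coefficient, so $f\ge0$. For $s\ge2$ and feasible $x$,

$$0\ge\phi_1(g(x))=\sum_{\text{level }1}(\eta-\theta_{1j}\xi)\ge\sum_{\text{level }1}\xi^2 .$$

Hence $g(x)=0$ and all variables of level $1$ vanish. Applying $\phi_2,\dots,\phi_{s-1}$ in turn shows that all variables of levels below $s$ vanish. Since the $h^s_j$ are independent, the two variables of each pair $(s,j)$ add up to zero. Thus $f(x)=0$.

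Suppose that one message certifies $\bar x=0$ for both $\theta$ and $\theta'\ne\theta$. Let $\ell$ be the lowest level at which they differ, with $\theta_{\ell j}\ne\theta'_{\ell j}$. Form a hybrid program from that of $\theta$ by taking the second block of the pair $(\ell,j)$ from the program of $\theta'$. Every test still passes, and the vectors $h^\ell_r$ are the same for $\theta$ and $\theta'$. We show that $0$ is not optimal in the hybrid.

If $\ell=s$, give the two blocks of the pair opposite values of $\xi$. Then $g=0$, and for a suitable sign $f<0$.

If $\ell<s$, write $h^s_m=\sum_{r\ge\ell}\alpha_rh^\ell_r$. Choose a small $\tau$ with $(\theta_{\ell j}-\theta'_{\ell j})\tau+2\tau^2<0$. For $\varepsilon>0$, set

- $\xi=\varepsilon$ in the first block of $(s,m)$;
- $\xi=\tau-\varepsilon\alpha_j$ and $\xi=-\tau$ in the first and second blocks of $(\ell,j)$;
- $\xi=-\varepsilon\alpha_r$ in the first block of $(\ell,r)$, for $r>\ell$, $r\ne j$.

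Set all other $\xi$ to zero and every $\eta$ to its lower bound. Then

$$f=\theta_{sm}\varepsilon<0,\qquad g=\big((\theta_{\ell j}-\theta'_{\ell j})\tau+2\tau^2+O(\varepsilon)\big)h^\ell_\ell .$$

For small $\varepsilon$ the coefficient of $h^\ell_\ell$ is small and negative. Raising one $\eta$ of level $\ell$ by its absolute value gives $g=0$ and respects $\eta\le1$. This is a feasible point with negative cost, a contradiction. Part (a) follows.

**4.4. The lower bound for recovery.** Take $M=m+1$ and $\sigma=s+1$, with the first coordinate representing the objective. To each parameter assign one block:

- for $\ell<\sigma$, the set $\{\xi^2/2\le\eta\le1\}$, with $(f_i,g^i)=\xi h^\ell_j+\eta h^\ell_\ell$;
- for $\ell=\sigma$, the interval $-1\le\xi\le1$, with $(f_i,g^i)=\xi h^\sigma_j$.

Again the program is planar and each block enters at most $s$ constraints. *The data of a block of level $\ell$ depend only on parameters of lower levels.*

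Let $x^\theta$ have $\xi=\theta_{\ell j}$ in block $(\ell,j)$, and $\eta=\xi^2/2$ where applicable. Choose $b$ so that $g(x^\theta)=0$. Slightly decreasing every $\xi$ of level $1$, and adjusting its $\eta$, makes all constraints strict. Thus Slater's condition holds.

We claim that $x^\theta$ is the only optimal solution. Suppose that $\Delta=(f(x)-f(x^\theta),g(x))\le0$. Then

$$0\ge\phi_1(\Delta)=\sum_{\text{level }1}\Big(\big(\eta-\tfrac12\xi^2\big)+\tfrac12(\xi-\theta_{1j})^2\Big)\ge0 .$$

Hence $\Delta=0$, and $x$ agrees with $x^\theta$ at level $1$. The same computation with $\phi_2,\dots,\phi_{\sigma-1}$ gives agreement at all levels below $\sigma$. Independence of the $h^\sigma_j$ gives agreement at the last level.

If $\theta$ and $\theta'$ first differ at level $\ell$, their blocks of that level are identical, but their optimal decisions in those blocks differ. No message can serve both. Since $\dim\Theta=d(m+1,s+1)$, part (b) follows. ∎

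This argument also gives a bound with no regularity assumption. Suppose that arbitrary rules, using finitely many messages, must come within $\varepsilon$ of $x^\theta$ in every coordinate. Distinct points of a grid in $\Theta$ with spacing $3\varepsilon$ then need distinct messages. The messages must therefore contain at least $(d(m,s)+m)(\log_2(1/\varepsilon)-O(1))$ bits.

## 5. Examples and additional results.

**5.1. Geometrical interpretation.** An ordinary multiplier describes a nonvertical hyperplane supporting the epigraph of $v$. A price first passes through a succession of vertical supporting hyperplanes, each inside the preceding one, and ends with a nonvertical one.

For example, consider the unstable program of minimizing $-\sqrt x$ over $X=[0,\infty)$ subject to $x\le0$ [10], [12]. The price $u(t)=t$ is exact, since $L(0,u)=0$ and $L(x,u)=+\infty$ for $x>0$.

A block sees only the traces of these hyperplanes on its own few coordinates. Lemma 4 keeps the traces and discards the rest.

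**5.2. Lists of multipliers can be quadratically long.**

THEOREM 4. *There is a constant $\gamma>0$ such that, for infinitely many $m$, some program* (P) *with $s=12$ has an optimal solution, and every exact price for it has at least $\gamma m^2$ nonzero scalar coefficients.*

*Proof.* We use Gallager's theorem [11, Chap. 2]. For some $\delta>0$ and infinitely many $n$, there is an $(n/2)\times n$ matrix $H$ of zeros and ones with the following properties. Each row has six ones and each column has three, and every nonzero solution of $Hc=0$ modulo $2$ has at least $\delta n$ nonzero entries.

The same bound holds in the real null space $C$ of $H$. Indeed, dependent columns satisfy an integer relation with coprime coefficients, which is nonzero modulo $2$. Put $\kappa=\dim C\ge n/2$, and order the coordinates so that $c\mapsto(c_1,\dots,c_\kappa)$ maps $C$ onto $R^\kappa$.

Let $H_r$ denote the rows of $H$. Take blocks $\lambda_r\in R$ and blocks $\{(\xi_\ell,\eta_\ell):\eta_\ell\ge\xi_\ell^2\}$ for $\ell=1,\dots,\kappa$. Minimize $\xi_\kappa$ subject to

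$$\sum_r\lambda_rH_r+\sum_{\ell=1}^\kappa\eta_\ell e_\ell+\sum_{\ell=1}^{\kappa-1}\xi_\ell e_{\ell+1}=0 .$$

Written as pairs of inequalities, these equations give $m=2n$ and $s=12$. Taking inner products with the vectors of $C$ shows that $\eta_1=0$ and $\eta_{\ell+1}=-\xi_\ell$. Thus every $\xi_\ell$ vanishes at a feasible point, and the origin is optimal with value $0$.

Given an exact price, let $\bar u(t)\in R^n$ be the difference of its two halves. The Lagrangean is nonnegative, in particular at points where only one block is nonzero. The blocks $\lambda_r$ force $H_r\cdot\bar u(t)\equiv0$, so every coefficient vector of $\bar u$ lies in $C$. The other blocks give, for all real $\xi$,

$$\lim_{t\to\infty}\big(\xi+\bar u_\kappa(t)\xi^2\big)\ge0,\qquad \lim_{t\to\infty}\big(\bar u_{\ell+1}(t)\xi+\bar u_\ell(t)\xi^2\big)\ge0\quad(\ell<\kappa).$$

Taking $\xi$ small and of either sign yields $\deg\bar u_\kappa\ge1$, and then $\deg\bar u_\ell>\deg\bar u_{\ell+1}$. Hence $\bar u$ has at least $\kappa$ nonzero coefficient vectors, each with at least $\delta n$ nonzero entries. We may take $\gamma=\delta/8$. ∎

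For the same programs, Theorem 1 provides a dual solution with fewer than $12m$ free real entries.

**5.3. Linear coupling and infeasibility.** When the blocks have small dimension and are linearly coupled, no bound on $s$ is needed.

THEOREM 5. *Suppose that $g^i(x_i)=A_ix_i$ and $n_i\le\rho$ for all $i$, and that the matrices $A_i$ have $\nu$ nonzero entries in all.*

(a) *If $v(0)$ is finite, some ranked basis whose vectors have at most $m+\rho\nu$ nonzero entries in all has an exact price.*

(b) *The program is infeasible if and only if some ranked basis whose vectors have at most $2m+\rho\nu$ nonzero entries in all has a nonnegative price $u$ with $[u,g(x)]>0$ throughout $X$.*

*Proof.* For (a), repeat the proof of Theorem 1, taking $A$ in Lemma 4 to be the union of the $V_i$ and the coordinate axes. At most $\rho$ basis vectors lie in any one $V_i$, and each is supported on the nonzero rows of $A_i$. The other basis vectors have one nonzero entry each.

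In (b), such a price clearly excludes $g(x)\le0$. For the converse, take the price from the second part of Lemma 3 and a point $\bar x$ at which $[u,g(\bar x)]$ is finite. Add the span of $g(\bar x)$ to $A$, and apply Lemmas 4 and 5. The added subspace contributes at most one basis vector, with at most $m$ nonzero entries. ∎

With $\rho=3$, this covers programs over products of three-dimensional second-order, exponential and power cones. It gives certificates whose number of entries is linear in that of the data, even in the presence of a duality gap or weak infeasibility.

## 6. Relations to previous results.

**6.1. Duality without stability.** The equivalence of stability with the existence of ordinary multipliers is developed by Gale [10] and Geoffrion [12]. Lexicographic separation goes back at least to Klee [15], and Martínez-Legaz [18] uses it to obtain duality without a constraint qualification. Multipliers involving an infinite parameter appear in Kortanek [16] and, in another form, in the astral theory of Dudík, Schapire and Telgarsky [8].

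The same succession of supporting hyperplanes underlies the facial reduction of Borwein and Wolkowicz [2], surveyed in [7]. It also underlies the exact duals of Ramana [20] and of Liu and Pataki [17]. Conclusions (a)–(d) of Theorem 1 *for unrestricted prices* belong to this body of work, which is the closest to ours.

Those constructions carry a multiplier vector for each step of the reduction. The new assertion in Theorem 1 is that one sparse basis suffices for all the steps together, and Theorem 4 shows that listing the vectors can be quadratically long. For $s=m$, the number $d(m,m)$ comes from normalizing an ordinary lexicographic multiplier, and we claim only its minimality. We know of no earlier form of the bound $d(m,s)$ for $s<m$, or of Theorem 3.

The representation (2) has an analogue in the lexicographic simplex method [6], where a basis implicitly describes the rows of its inverse. The choice of a basis adapted to nested subspaces in Lemma 4 is standard linear algebra.

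**6.2. Recovery.** That prices alone may fail to coordinate the blocks is a classical observation. Remedies include the preemptive goals of Charnes, Clower and Kortanek [3] and the price schedules of Jennergren [14]. Friedlander and Tseng [9] characterize exact regularization by the existence of a multiplier for a secondary selection problem.

Theorem 2 assumes no such multiplier, because the faces are reduced until one exists. The idea of passing to a face and then applying one last linear term is also found in the work of Csiszár and Matúš [4] on exponential families. What we add is a blockwise rule with the least possible message dimension.

**6.3. Size of messages.** Definition 4 is modelled on the theory of Hurwicz [13] and Mount and Reiter [19], who establish the informational minimality of ordinary prices in regular economies. The exchange of data between two programs in §4.3 is their type of argument. Recovery from a single broadcast message is studied by Cummings et al. [5], who count bits and allow approximate optimality in value. Our lower bounds concern exact solutions, or closeness to them, and do not apply to that weaker requirement.

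## 7. Opportunities for further research.

The proof of Lemma 4 compresses a given price by Gaussian elimination. It would be useful to have a method that maintains a ranked basis throughout, in the manner of the simplex method, without first forming the dense list. The dual $(\mathrm D_s)$ is not a convex program, and we do not know whether a convex exact dual of comparable size exists.

The least dimensions for fewer blocks than Theorem 3 requires are also left open. Finally, the response in Definition 3 can be discontinuous in the message, so the numerical questions raised in [12, §7] need separate study for this dual.
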